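# Model Combining in Factorial Designs with Few Replicates and Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider combining $K$ estimators of $N$ cell means by means of $J_2$ independent validation replicates. We give a procedure that needs no variance estimate and no boundedness condition, and whose risk bound has leading constant one. If the errors have mean zero and the covariance matrix of each replicate has eigenvalues at most $\sigma^2$, the remainder is at most a constant times $\sigma^2(K^{1/J_2}-1)/N$. For $N\ge K$ this order is optimal for every $J_2$, in the worst case over candidates and error distributions, among rules based on the candidates and the validation data. In the same sense, the procedure is simultaneously of optimal order under a finite $q$th moment, $q\ge2$, and under Gaussian errors.

*Key words:* model combining, ANOVA, replication, heavy tails, oracle inequality, Q-aggregation

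## 1 Introduction

Factorial experiments often have many cells and few replicates. Such data rarely single out one model, which is a reason for combining models. They also say little about the tails of the errors. It is therefore useful to know what combining can achieve without normality, and how the answer depends on the amount of replication.

Chen, Giannakouros and Yang (2007) adapted the ARM method of Yang (2001) to this setting. They fit $K$ models to part of the data and compute weights from the remaining $J_2$ replicates, which contain $n_2=NJ_2$ observations. Their Theorem 1 gives

$$
E\|\tilde\mu-\mu\|^2\le\Big(1+\xi_2+\frac{9\tau}2\Big)\inf_k\Big(\frac{2\sigma^2\log K}{n_2}+\frac{E\|\hat\mu^{(k)}-\mu\|^2}{\xi_1}+\frac{C(\xi_1,\xi_2)}{\sigma^2}E(\hat\sigma_k^2-\sigma^2)^2\Big),\tag{1}
$$

where $\|\cdot\|^2$ is the average square over the cells. The errors must be independent $N(0,\sigma^2)$. With probability one, every fitted mean must lie within $\sqrt\tau\,\sigma$ of the truth, and every ratio $\hat\sigma_k^2/\sigma^2$ must lie in $[\xi_1,\xi_2]$, where $0<\xi_1\le1\le\xi_2$. The factor on the best risk exceeds two.

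For light tails, better bounds are now known. The Q-aggregate of Rigollet (2012) and Dai, Rigollet and Zhang (2012) has leading constant one and remainder $4\sigma^2(\log K)/n_2$ under independent sub-Gaussian errors. Leung and Barron (2006) and Bellec (2018) give such bounds for least squares and affine estimators without data splitting.

For heavy tails, Dalalyan and Tsybakov (2008) treat a fixed design with symmetric errors. Their remainder is of slower order and depends on a uniform bound on the errors of the candidates. Audibert (2009), Mendelson (2017) and Mourtada, Vaškevičius and Zhivotovskiy (2021) treat random designs. Median-of-means comparisons (Lugosi and Mendelson, 2020) recover Gaussian rates when the number of independent repetitions is at least of order $\log K$. In a factorial experiment, however, the repetitions are the replicates, and there may be only two or three. At the other extreme, Comminges et al. (2021) find polynomial rates for estimating a sparse vector from a single heavy-tailed observation.

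We determine the cost of combining for every number of replicates. Suppose that the validation replicates are independent, and that their errors have mean zero and covariance eigenvalues at most $\sigma^2$. Our estimator satisfies

$$
E\|\tilde\mu-\mu\|^2\le\min_kE\|\hat\mu^{(k)}-\mu\|^2+\frac{400\,\sigma^2}{N}\big(K^{1/J_2}-1\big).\tag{2}
$$

For $N\ge K$, no rule based on the candidates and the validation data can guarantee (2) with a constant below $1/20$. Under Gaussian errors the same estimator has remainder of order $\sigma^2(\log K)/n_2$. Thus (1) is strengthened, apart from the numerical constant in the remainder, and extended to errors with only a variance. A variant also retains the Gaussian constant $4$ as $K\to\infty$ with $J_2\ge2$ fixed.

The main contribution is the range $2\le J_2<\log K$, for which we know of no earlier optimal bound for general candidates. It calls for a new procedure, since any rule that uses only the validation cell means, Q-aggregation included, has worst-case remainder at least $\sigma^2(K-1)/(8n_2)$ when $N\ge K$.

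Section 2 fixes notation and Section 3 explains the difficulty. Section 4 describes the algorithm, Section 5 compares the rates, and Section 6 concludes. Formal statements and all proofs are in the appendix.

## 2 Problem Setup

A balanced design has $N$ cells with mean vector $\mu\in\mathbb R^N$. A replicate is a vector containing one observation from each cell. The first part of the data, $Z^{(1)}$, yields candidates $f_k=\hat\mu^{(k)}$, $k=1,\dots,K$, where $K\ge2$. They may be ANOVA fits or any other estimators. The second part, $Z^{(2)}$, consists of the replicates

$$Y_j=\mu+\epsilon_j,\qquad j=1,\dots,J_2 .$$

We write $|a|$ and $\langle a,b\rangle$ for the Euclidean norm and inner product, $\|a\|^2=|a|^2/N$, $x_+=\max(x,0)$ and $n_2=NJ_2$. An estimator $\tilde\mu$ *has remainder* $\Delta$ if, almost surely,

$$
E\big(\|\tilde\mu-\mu\|^2\,\big|\,Z^{(1)}\big)\le\min_k\|f_k-\mu\|^2+\Delta .
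$$

Taking expectations gives a risk bound of the form (2).

For $q\ge2$, put

$$\sigma_q=\max_j\sup_{|u|=1}\big(E|\langle\epsilon_j,u\rangle|^q\big)^{1/q}.$$

Let $\sigma_G$ be the least constant such that $E\exp\langle\epsilon_j,v\rangle\le\exp(\sigma_G^2|v|^2/2)$ for all $j$ and $v$. These quantities may be infinite. Uncorrelated centered errors with variance $\sigma^2$ have $\sigma_2=\sigma$, and independent $N(0,\sigma^2)$ errors also have $\sigma_G=\sigma$.

For a list of vectors $g_1,\dots,g_M$ and a probability vector $\theta$, put $g_\theta=\sum_l\theta_lg_l$ and

$$
V_g(\theta)=\sum_l\theta_l|g_l|^2-|g_\theta|^2=\frac12\sum_{l,m}\theta_l\theta_m|g_l-g_m|^2 .
$$

The function $V_g$ is concave, and for every $y$,

$$|g_\theta-y|^2=\sum_l\theta_l|g_l-y|^2-V_g(\theta).\tag{3}$$

The Q-aggregation criterion for the candidates is the convex function

$$Q_y(\theta)=\sum_l\theta_l|y-f_l|^2-\tfrac12V_f(\theta).$$

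## 3 Heavy Tails in Model Combining

This section is informal; Theorem 2 makes the argument exact.

Suppose that candidate $k$ places an effect of size $a$ in cell $k$ and none elsewhere. An error of variance $\sigma^2$ can reach $a$ with probability about $\sigma^2/a^2$. A null cell then imitates the effect in every replicate with probability about $(\sigma^2/a^2)^{J_2}$. Among $K$ cells this is likely to happen somewhere until $a^2$ exceeds $\sigma^2K^{1/J_2}$.

Averaging the replicates makes matters worse. One error of size $J_2a$ is enough to move a cell mean by $a$, so confusion persists until $a^2$ is of order $\sigma^2K/J_2$.

Medians help, but half of the replicates can corrupt a median. For odd $J_2$, our analysis of median comparisons alone would give the exponent $2/(J_2+1)$. To reach $1/J_2$, we use the replicates one after another to shorten the list of candidates.

## 4 Combining by Capped Screening

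We minimize $Q_y$ with an upper limit, or cap, on each weight. If the best candidate stays below its cap, the resulting mixture is already nearly as good as that candidate. If it reaches its cap, its weight grows. Few candidates can keep gaining weight, so a short list is left for a final comparison.

The procedure is defined for any number of batches $B\in\{1,\dots,J_2\}$. The default is $B=\min(J_2,\lceil\log K\rceil)$.

**Algorithm**

- *Step 1.* Divide the validation replicates, in a fixed way, into $B$ batches of size at least $\lfloor J_2/B\rfloor$. Call the batch means $y_1,\dots,y_B$, and put $\rho=K^{1/B}$.

- *Step 2.* Let $s$ be the least positive integer with $(B-2s+1)^2\le\rho^s$, and put $r=B-2s+1$. The inequality holds once $B-2s+1\in\{0,1\}$, so $r\ge0$. For $1\le i\le r$, set
$$c_i=\max\Big(1,\frac{24\rho}{i}\Big),\qquad h_i=\frac1{i(i+1)}\ \ (i<r),\qquad h_r=\frac1r .$$
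If $r\ge1$, the $h_i$ sum to one.

- *Step 3.* Start from $w^{(0)}=(1/K,\dots,1/K)$. For $j=1,\dots,r$ in turn, and for each $i=1,\dots,r$, let $\theta^{(j,i)}$ minimize $Q_{y_j}$ over the probability vectors satisfying $\theta_l\le c_iw_l^{(j-1)}$ for all $l$. Then set
$$w^{(j)}=\sum_{i=1}^rh_i\,\theta^{(j,i)}.$$

- *Step 4.* Form a shortlist $g_1,\dots,g_M$ consisting of the $r^2$ mixtures $f_{\theta^{(j,i)}}$ and the candidates $f_l$ with $w_l^{(r)}\ge(2\rho)^r/K$. If $r=0$, this is the original list.

- *Step 5.* From the last $2s-1$ batches compute
$$A_{lk}=\operatorname*{median}_{r<j\le B}\big(|y_j-g_l|^2-|y_j-g_k|^2\big).$$
Choose a probability vector $\theta$ such that, for every $k=1,\dots,M$,
$$\sum_l\theta_l\Big(A_{lk}+\frac12|g_l-g_k|^2\Big)\le V_g(\theta).\tag{4}$$
Return $\tilde\mu=\tilde\mu_B=g_\theta$.

**Remarks:**

(1) Lemma 1 shows that (4) has a solution. Steps 3 and 5 are convex problems. In case of ties we take the solution of least Euclidean norm, which is a measurable choice. The output is a convex combination of the original candidates.

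(2) For $B=1$ the output is the ordinary Q-aggregate.

(3) Several caps are tried in each round because a noisy batch calls for a tighter cap. This prevents a factor $r$ from entering the risk bound.

(4) The criterion $Q_y$ is due to Rigollet (2012), and its analysis through optimality conditions follows Dai, Rigollet and Zhang (2012) and Bellec (2018). Medians of loss differences come from the tournaments of Lugosi and Mendelson (2020). Capped weights are used in online learning (Warmuth and Kuzmin, 2008), and repeated screening on fresh data is used in sparse recovery (Haupt, Castro and Nowak, 2011). Our addition is the use of caps to screen general candidates, none of which need be correct.

## 5 Comparison of Rates

For $N\ge K$, Theorems 1 and 2 give the following worst-case orders for rules based on the candidates and $Z^{(2)}$. The default procedure attains all three without being told which applies.

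| Assumption on the errors | Optimal order of the remainder |
|---|---|
| $\sigma_2\le\sigma$ | $\sigma^2(K^{1/J_2}-1)/N$ |
| $\sigma_q\le\sigma$, for fixed $q>2$ | $\sigma^2(K^{2/(qJ_2)}-1)/N$ |
| $\sigma_G\le\sigma$ | $\sigma^2(\log K)/(NJ_2)$ |

The ratio of the first row to the last is $(e^x-1)/x$, where $x=(\log K)/J_2$. A finite variance therefore suffices for the Gaussian order exactly when $J_2$ is at least a constant multiple of $\log K$.

Fewer replicates are still valuable. Take $K=N\to\infty$ and assume only $\sigma_2\le\sigma$. With one validation replicate, the worst-case remainder does not tend to zero. Nor does it for rules based on cell means, for any fixed $J_2$. With two replicates, our remainder is of order $\sigma^2/\sqrt N$.

## 6 Summary and Conclusion

For independent validation replicates with centered errors, we have shown the following.

- A risk bound with leading constant one needs only a finite variance. The errors may be skewed, heteroscedastic and dependent within a replicate.
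- For $N\ge K$, the worst-case cost of combining on the validation data has order $\sigma_2^2(K^{1/J_2}-1)/N$.
- One procedure attains this order and adapts to lighter tails.

The lower bounds use least favorable candidates, and a particular family of ANOVA fits may be easier to combine. For $K>N$ the upper bounds remain valid but need not be optimal; the validation cell means themselves have risk at most $\sigma_2^2/J_2$. Our constants are not optimized, and we make no claim about numerical performance in small designs.

## Appendix: Theory and Proof

### Risk bounds

**Condition A:** The vectors $\epsilon_1,\dots,\epsilon_{J_2}$ have mean zero and finite second moments, and $Z^{(1)},\epsilon_1,\dots,\epsilon_{J_2}$ are independent.

For $t\ge0$ and $c\ge1$, define

$$
\varphi_t(x)=\big((x_+)^2-t\big)_+,\qquad H(t)=\max_{j\le B}\sup_{|u|=1}E\,\varphi_t(\langle y_j-\mu,u\rangle),\qquad S(c)=\inf_{t\ge0}\{t+cH(t)\}.
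$$

For a single variable, the last expression is the formula of Rockafellar and Uryasev (2000) for the mean of the upper $1/c$ tail.

**Theorem 1:** *Assume Condition A. For every $B\le J_2$, the estimator $\tilde\mu_B$ has remainder*

$$\Delta_B=\frac4N\,S\big(15K^{1/B}\big).$$

*For $B=\min(J_2,\lceil\log K\rceil)$, we have simultaneously*

$$\Delta_B\le\frac{200\,q(q-1)\,\sigma_q^2}{N}\big(K^{2/(qJ_2)}-1\big)\quad\text{for all }q\ge2,\tag{5}$$

$$\Delta_B\le\frac{135\,\sigma_G^2\log K}{n_2}.\tag{6}$$

Inequality (2) is the case $q=2$. In the next theorem one candidate is exactly correct, so the whole risk is remainder.

**Theorem 2:** *Let $N\ge K\ge2$, $J_2\ge1$ and $\sigma>0$. In each case below there are fixed candidates $f_1,\dots,f_K$ and a centered law $F$ with the following property. If the $n_2$ validation errors are independent with law $F$, every estimator $\hat\mu$ of the stated kind satisfies*

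$$\max_kE_{\mu=f_k}\|\hat\mu-\mu\|^2\ge\Delta,$$

*even if it depends on $F$ and on the candidates.*

*(a) For any given $q\ge2$: the errors have $\sigma_q\le\sigma$, the estimator is any function of $Z^{(2)}$, and $\Delta=\kappa_q\sigma^2(K^{2/(qJ_2)}-1)/N$. Here $\kappa_q>0$ depends only on $q$, and $\kappa_2=1/20$.*

*(b) $F=N(0,\sigma^2)$, the estimator is any function of $Z^{(2)}$, and $\Delta=\sigma^2(\log K)/(13n_2)$.*

*(c) $F$ has variance $\sigma^2$, the estimator is any function of the cell means of $Z^{(2)}$, and $\Delta=\sigma^2(K-1)/(8n_2)$.*

Condition A does not require $Z^{(1)}$ to carry information about $\mu$, so (a) and (b) match (5) and (6). If an estimator may also use $J_1$ further replicates with the same error law, Theorem 2 applies with $J_1+J_2$ in place of $J_2$.

The constant in (6) is larger than the constant $4$ of Q-aggregation. For fixed $J_2\ge2$ and large $K$, a preliminary test removes this loss to first order. Put

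$$
D=\max_{i,j}\ \max_{f_l\ne f_k}\frac{\langle Y_i-Y_j,f_l-f_k\rangle}{|f_l-f_k|},\qquad \hat v=\frac{|Y_1-Y_2|^2}{2N},
$$

with $D=0$ if all candidates coincide. Let $\check\mu=\tilde\mu_1$ if $D^2\le\hat v(\log K)^2$, and let $\check\mu=\tilde\mu_{J_2}$ otherwise.

**Theorem 3:** *Assume Condition A and $2\le J_2\le\log K$. For every $q\ge2$, the estimator $\check\mu$ has remainder*

$$(64+4q^2J_2^2)\,\sigma_q^2K^{2/(qJ_2)}/N.$$

*If the validation errors are independent $N(0,\sigma^2)$, it also has remainder*

$$\frac{\sigma^2}{n_2}\Big(4\log K+56\sqrt{\log K}+116J_2\Big).$$

Throughout the proofs, $L=\log K$ and $e_k$ is the $k$th coordinate vector. For the upper bounds we condition on $Z^{(1)}$, so that the candidates are fixed, and we write $R(g)=|g-\mu|^2$.

### Two deterministic lemmas

Let $g_1,\dots,g_M$ be any vectors, and put $d_{lk}=|g_l-g_k|$. Let $A_{lk}$ be the median of $|y_j-g_l|^2-|y_j-g_k|^2$ over an odd number of vectors $y_j$.

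**Lemma 1:** *(a) Some probability vector satisfies (4) for all $k$.*

*(b) Suppose that the list is $f_1,\dots,f_K$ and there is a single vector $y$. Then (4) holds for a given $k$ if and only if the derivative of $Q_y$ at $\theta$ in the direction $e_k-\theta$ is nonnegative.*

*Proof:* (a) For probability vectors $\theta$ and $\nu$, let

$$\Psi(\theta,\nu)=\sum_{l,k}\theta_l\nu_k\big(A_{lk}+\tfrac12d_{lk}^2\big)-V_g(\theta).$$

This function is continuous, convex in $\theta$ and affine in $\nu$. Since $A$ is antisymmetric, $\Psi(\nu,\nu)=0$. The minimax theorem gives $\min_\theta\max_\nu\Psi=\max_\nu\min_\theta\Psi\le0$.

(b) The derivative of $V_f$ in the direction $e_k-\theta$ is $\sum_l\theta_ld_{lk}^2-2V_f(\theta)$. Hence that of $Q_y$ is $V_f(\theta)-\sum_l\theta_l(A_{lk}+d_{lk}^2/2)$. ∎

**Lemma 2:** *Fix $k$. Put $u_l=(g_l-g_k)/d_{lk}$, with $u_l=0$ if $d_{lk}=0$, and $z_l=\operatorname{median}_j\langle y_j-\mu,u_l\rangle$. If $\theta$ satisfies (4) for this $k$, then*

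$$R(g_\theta)-R(g_k)\le\sum_l\theta_l\big(2d_{lk}z_l-\tfrac12d_{lk}^2\big)\le2\sum_l\theta_l(z_l)_+^2 .$$

*Proof:* Expanding the squares gives $A_{lk}=R(g_l)-R(g_k)-2d_{lk}z_l$. By (3),

$$R(g_\theta)-R(g_k)=\sum_l\theta_l(A_{lk}+2d_{lk}z_l)-V_g(\theta).$$

Now apply (4), and then the inequality $2dz-d^2/2\le2(z_+)^2$, valid for $d\ge0$. ∎

### Proof of Theorem 1

Fix $t\ge0$, and let $k$ minimize $R(f_k)$.

*The shortlist contains a good vector.* Suppose first that $r\ge1$. Let $u_l$ be the unit vector along $f_l-f_k$, or zero if $f_l=f_k$. Put

$$
z_{jl}=\langle y_j-\mu,u_l\rangle,\qquad X_j=\sum_lw_l^{(j-1)}\varphi_t(z_{jl}),\qquad\bar X=\frac1r\sum_{j=1}^rX_j .
$$

The vector $w^{(j-1)}$ depends only on earlier batches. Hence $EX_j\le H(t)$ and $E\bar X\le H(t)$. We claim that, for every realization of the data,

$$\min_{m\le M}R(g_m)\le R(f_k)+2t+48\rho\bar X.\tag{7}$$

Let $i_j=\max(1,\lceil X_j/\bar X\rceil)$, with $i_j=1$ if $\bar X=0$. Then

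$$1\le i_j\le r,\qquad X_j\le i_j\bar X,\qquad\sum_{j=1}^ri_j\le2r.\tag{8}$$

These indices are used only in the analysis. There are two cases.

*Case 1: for some $j$, the vector $\theta=\theta^{(j,i_j)}$ has $\theta_k<c_{i_j}w_k^{(j-1)}$.* A cap factor of one would force $\theta=w^{(j-1)}$, so $c_{i_j}=24\rho/i_j$. A small move from $\theta$ toward $e_k$ respects all the caps, because only the $k$th weight can increase. The derivative of $Q_{y_j}$ in that direction is therefore nonnegative. Lemmas 1(b) and 2, the caps and (8) give

$$
R(f_\theta)-R(f_k)\le2t+2\sum_l\theta_l\varphi_t(z_{jl})\le2t+2c_{i_j}X_j\le2t+48\rho\bar X .
$$

Since $f_\theta$ is on the shortlist, (7) holds.

*Case 2: $\theta_k^{(j,i_j)}=c_{i_j}w_k^{(j-1)}$ for every $j$.* Then

$$w_k^{(j)}\ge h_{i_j}c_{i_j}w_k^{(j-1)}\ge\frac{24\rho}{i_j^2(i_j+1)}\,w_k^{(j-1)}.$$

By (8) and the inequality of arithmetic and geometric means, $\prod_ji_j\le2^r$ and $\prod_j(i_j+1)\le3^r$. Consequently

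$$w_k^{(r)}\ge\frac{(24\rho)^r}{12^rK}=\frac{(2\rho)^r}K .$$

Thus $f_k$ itself is on the shortlist, and (7) holds again.

If $r=0$, then $f_k$ is on the shortlist, and (7) holds with $\bar X=0$.

*The shortlist is short.* The weights $w^{(r)}_l$ sum to one and $K=\rho^{r+2s-1}$. Hence

$$M\le r^2+\frac K{(2\rho)^r}\le\rho^s+\frac{\rho^{2s-1}}{2^r}.$$

If $s=1$, this gives $M\le2\rho$. If $s\ge2$, the minimality of $s$ gives $\rho^{s-1}<(r+2)^2$. Since $(r+2)^2/2^r\le4.5$ for all integers $r\ge0$, we get $M\le5.5\rho^s$. Moreover $\binom{2s-1}s\le4^{s-1}$, and $5.5\cdot4^{s-1}\le5^s$ for $s\ge2$. In both cases,

$$M\binom{2s-1}s\le(5\rho)^s.\tag{9}$$

*The final comparison.* Condition also on the first $r$ batches. This fixes the shortlist and the first index $k'$ minimizing $R(g_{k'})$. Let $u'_l$ be the unit vector along $g_l-g_{k'}$, or zero if $g_l=g_{k'}$. For $j>r$ put $z'_{jl}=\langle y_j-\mu,u'_l\rangle$, and let $z'_l$ be the median of these $2s-1$ numbers. By Lemma 2,

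$$R(\tilde\mu_B)-R(g_{k'})\le2t+2U,\qquad U=\max_l\varphi_t(z'_l).\tag{10}$$

For each $l$, at least $s$ of the $z'_{jl}$ are as large as $z'_l$. Since $\varphi_t$ is nonnegative and nondecreasing,

$$U^s\le\sum_{l=1}^M\ \sum_{\substack{I\subset\{r+1,\dots,B\}\\|I|=s}}\ \prod_{j\in I}\varphi_t(z'_{jl}).$$

The factors in each product are conditionally independent, with conditional means at most $H(t)$. By (9), $EU^s\le(5\rho H(t))^s$, and Jensen's inequality gives $EU\le5\rho H(t)$.

Adding (7) and (10), and putting $\Gamma_t=48\rho\bar X+2U$, we obtain

$$R(\tilde\mu_B)-R(f_k)\le4t+\Gamma_t,\qquad\Gamma_t\ge0,\qquad E\Gamma_t\le58\rho H(t).\tag{11}$$

The expected excess loss is thus at most $4\{t+15\rho H(t)\}$. Taking the infimum over $t$ and dividing by $N$ proves the first assertion.

*Proof of (5).* Assume $\sigma_q<\infty$. Let $p=q/2$, and let $v$ be the supremum of $(E|\langle y_j-\mu,u\rangle|^q)^{2/q}$ over $j$ and unit vectors $u$. We may assume $v>0$. For $W\ge0$ and $x>0$, Young's inequality gives

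$$\big(W-(1-1/p)x\big)_+\le\frac{W^p}{p\,x^{p-1}},$$

which is also true for $p=1$. Taking $x=c^{1/p}v$ and $t=(1-1/p)x$ yields

$$S(c)\le c^{2/q}v.\tag{12}$$

Suppose that $J_2\le L$. Then $B=J_2$, $v\le\sigma_q^2$ and $\rho\ge e$. Since $(1-e^{-2/q})^{-1}\le1+q/2\le q$,

$$N\Delta_B\le60\sigma_q^2\rho^{2/q}\le60q\,\sigma_q^2(\rho^{2/q}-1),$$

which implies (5).

Suppose instead that $J_2>L$. Then $B=\lceil L\rceil\in[L,2L]$, and each batch has size at least $J_2/(2B)$. We use the inequality of Rio (2009): for independent centered real variables $\zeta_i$ and $q\ge2$,

$$\Big(E\Big|\sum_i\zeta_i\Big|^q\Big)^{2/q}\le(q-1)\sum_i\big(E|\zeta_i|^q\big)^{2/q}.\tag{13}$$

It gives $v\le2(q-1)B\sigma_q^2/J_2$. With $x=L/B\in[1/2,1]$, we have $B\rho=Le^x/x\le2\sqrt e\,L$. By (12),

$$N\Delta_B\le60\rho v\le400(q-1)\sigma_q^2L/J_2 .$$

Finally, $L/J_2\le(q/2)(K^{2/(qJ_2)}-1)$, which proves (5).

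*Proof of (6).* Assume $0<\sigma_G<\infty$. Let $b$ be the smallest batch size, and now put $v=\sigma_G^2/b\le2B\sigma_G^2/J_2$. Chernoff's bound gives $P(\langle y_j-\mu,u\rangle>\sqrt x)\le e^{-x/(2v)}$ for unit vectors $u$. Integrating over $x>t$, we get

$$H(t)\le2v\,e^{-t/(2v)}.\tag{14}$$

The choice $t=2v\log c$ gives $S(c)\le2v(1+\log c)$. Since $B\le2L$,

$$N\Delta_B\le\frac{16\sigma_G^2}{J_2}\big\{L+(1+\log15)B\big\}\le\frac{135\,\sigma_G^2L}{J_2}.\qquad∎$$

### Proof of Theorem 2

Take $f_k=ae_k$, where $a>0$ is chosen below, and give $k$ the uniform prior on $\{1,\dots,K\}$. The maximum risk is at least the Bayes risk. If $\pi_1,\dots,\pi_K$ are the posterior probabilities, the Bayes risk under the loss $|\hat\mu-\mu|^2$ is

$$a^2\Big(1-E\sum_l\pi_l^2\Big).\tag{15}$$

We bound (15) from below and then divide by $N$.

*Part (b).* Take $a^2=\sigma^2L/(2J_2)$. Let $\Lambda_l$ be the likelihood ratio of $\mu=f_l$ to $\mu=0$, and let $E_0$ denote expectation under $\mu=0$. Then $E_0\Lambda_l^2=\exp(J_2a^2/\sigma^2)=\sqrt K$, and

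$$E\sum_l\pi_l^2\le E\max_l\pi_l=\frac1KE_0\max_l\Lambda_l\le\frac1K\Big(\sum_lE_0\Lambda_l^2\Big)^{1/2}=K^{-1/4}.$$

Hence (15) is at least $(1-2^{-1/4})a^2\ge\sigma^2L/(13J_2)$.

*Geometric errors.* Put $\lambda=K^{1/J_2}$ and $p=1/\lambda$. Let $P(G=m)=(1-p)p^m$ for $m=0,1,\dots$, and let $F$ be the law of $a(G-EG)$. Write $T_{lj}=Y_{lj}/a+EG$, where $Y_{lj}$ is the observation in cell $l$ of replicate $j$. These variables are nonnegative integers. Under $\mu=f_k$ their likelihood is

$$p^{-J_2}\,\mathbf 1\{\min_jT_{kj}\ge1\}\prod_{l,j}(1-p)p^{T_{lj}}.$$

The posterior is therefore uniform on $\mathcal A=\{l\le K:\min_jT_{lj}\ge1\}$. The true index belongs to $\mathcal A$, and every other index belongs to it independently with probability $p^{J_2}=1/K$. Thus

$$E\frac1{|\mathcal A|}=\int_0^1\Big(1-\frac1K+\frac xK\Big)^{K-1}dx=1-\Big(1-\frac1K\Big)^K .$$

The Bayes risk (15) equals

$$a^2(1-1/K)^K\ge a^2/4.\tag{16}$$

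*Part (a) when $\lambda\ge2$.* Use geometric errors. For $q=2$, note that $\operatorname{Var}G=p/(1-p)^2$. The choice $a^2=\sigma^2(\lambda-1)^2/\lambda$ gives $\sigma_2=\sigma$, and (16) is at least $\sigma^2(\lambda-1)/8$.

For $q>2$, the memoryless property gives $EG^q=pE(1+G)^q\le p\gamma_q^q$, where $\gamma_q^q=\sum_{m\ge0}(1+m)^q2^{-m-1}$. Here we used $p\le1/2$ and the fact that $G$ is stochastically increasing in $p$. By (13) and $E|G-EG|^q\le2^qEG^q$,

$$\sigma_q^2\le4(q-1)\gamma_q^2a^2p^{2/q}.$$

Choose $a$ to make the right side equal to $\sigma^2$. Then (16) is at least $\sigma^2\lambda^{2/q}/\{16(q-1)\gamma_q^2\}$.

*Part (a) when $\lambda<2$.* Use $N(0,\omega^2)$ errors, where $\omega=\sigma/(E|\zeta|^q)^{1/q}$ and $\zeta$ is standard normal. Then $\sigma_q=\sigma$. By part (b) and the concavity of the logarithm, the Bayes risk is at least

$$\frac{\omega^2\log\lambda}{13}\ge\frac{\omega^2(\lambda-1)\log2}{13}\ge\frac{\omega^2(\lambda^{2/q}-1)}{20}.$$

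Since $\omega=\sigma$ when $q=2$, this completes part (a).

*Part (c).* Put $p=1/K$. Let $G'$ have the negative binomial law with generating function $\{(1-p)/(1-px)\}^{1/J_2}$. Let $F$ be the law of $aJ_2(G'-EG')$, where $a^2=\sigma^2(K-1)^2/(KJ_2)$. Its variance is $a^2J_2p/(1-p)^2=\sigma^2$.

The sum of $J_2$ independent copies of $G'$ is geometric with parameter $p$. The cell means thus follow the geometric model above with a single replicate. By (16), the Bayes risk for estimators based on them is at least $a^2/4\ge\sigma^2(K-1)/(8J_2)$. ∎

### Proof of Theorem 3

Let $\mathcal E=\{D^2\le\hat vL^2\}$, and let $k$ and $u_l$ be as in the proof of Theorem 1. Put $d_l=|f_l-f_k|$, $z_{jl}=\langle\epsilon_j,u_l\rangle$ and $\bar z_l=J_2^{-1}\sum_jz_{jl}$. By Lemma 2,

$$R(\tilde\mu_1)-R(f_k)\le\Xi:=\max_l\big(2d_l\bar z_l-d_l^2/2\big),\qquad0\le\Xi\le2\max_l(\bar z_l)_+^2 .$$

Combining this with (11) for $B=J_2$ gives, for every $t\ge0$,

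$$ER(\check\mu)-R(f_k)\le E(\Xi\mathbf 1_{\mathcal E})+4tP(\mathcal E^c)+58\rho H(t),\qquad\rho=K^{1/J_2}.\tag{17}$$

*Finite moments.* We have $\bar z_l\le\min_jz_{jl}+D$. Therefore

$$\Xi\mathbf 1_{\mathcal E}\le4\max_l\min_j(z_{jl})_+^2+4\hat vL^2 .$$

By Jensen's inequality and independence,

$$E\max_l\min_j(z_{jl})_+^2\le\Big(\sum_l\prod_jE|z_{jl}|^q\Big)^{2/(qJ_2)}\le\sigma_q^2\rho^{2/q}.$$

Also $E\hat v\le\sigma_2^2\le\sigma_q^2$ and $L^2\le q^2J_2^2\rho^{2/q}$. By (12), the infimum over $t$ of the last two terms in (17) is at most $4S(15\rho)\le60\sigma_q^2\rho^{2/q}$. Adding these bounds proves the first assertion.

*Gaussian errors.* With $\beta=4\sigma^2/J_2$, each variable $\exp\{(2d_l\bar z_l-d_l^2/2)/\beta\}$ has mean one. Hence $E\Xi\le\beta\log Ee^{\Xi/\beta}\le\beta L$.

The variable $D$ is a maximum of at most $J_2^2K^2$ centered normal variables with variance at most $2\sigma^2$. Since $J_2\le L$,

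$$P(D^2>12\sigma^2L)\le J_2^2K^2e^{-3L}\le L^2e^{-L}\le L^{-1/2}.$$

Next, $N\hat v/\sigma^2$ is chi-squared with $N$ degrees of freedom. For $0<x<1$, Chernoff's bound gives

$$P(\hat v\le x\sigma^2)\le(xe^{1-x})^{N/2}\le\sqrt{ex},$$

and the outer inequality is trivial for $x\ge1$. Taking $x=12/L$, we conclude that $P(\mathcal E^c)\le(1+\sqrt{12e})L^{-1/2}\le7L^{-1/2}$.

Finally take $t=2\sigma^2L/J_2$. By (14), $H(t)\le2\sigma^2/\rho$. The right side of (17) is then at most $\sigma^2(4L+56\sqrt L+116J_2)/J_2$, and division by $N$ gives the second assertion. ∎

## References

- Audibert, J.-Y., 2009. Fast learning rates in statistical inference through aggregation. *Annals of Statistics* 37, 1591–1646.
- Bellec, P. C., 2018. Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46, 30–59.
- Chen, L., Giannakouros, P., Yang, Y., 2007. Model combining in factorial data analysis. *Journal of Statistical Planning and Inference* 137, 2920–2934.
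- Comminges, L., Collier, O., Ndaoud, M., Tsybakov, A. B., 2021. Adaptive robust estimation in sparse vector model. *Annals of Statistics* 49, 1347–1377.
- Dai, D., Rigollet, P., Zhang, T., 2012. Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics* 40, 1878–1905.
- Dalalyan, A., Tsybakov, A. B., 2008. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning* 72, 39–61.
- Haupt, J., Castro, R. M., Nowak, R., 2011. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory* 57, 6222–6235.
- Leung, G., Barron, A. R., 2006. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory* 52, 3396–3410.
- Lugosi, G., Mendelson, S., 2020. Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society* 22, 925–965.
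- Mendelson, S., 2017. On aggregation for heavy-tailed classes. *Probability Theory and Related Fields* 168, 641–674.
- Mourtada, J., Vaškevičius, T., Zhivotovskiy, N., 2021. Distribution-free robust linear regression. *Mathematical Statistics and Learning* 4, 253–292.
- Rigollet, P., 2012. Kullback–Leibler aggregation and misspecified generalized linear models. *Annals of Statistics* 40, 639–665.
- Rio, E., 2009. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability* 22, 146–163.
- Rockafellar, R. T., Uryasev, S., 2000. Optimization of conditional value-at-risk. *Journal of Risk* 2, 21–41.
- Warmuth, M. K., Kuzmin, D., 2008. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *Journal of Machine Learning Research* 9, 2287–2320.
- Yang, Y., 2001. Adaptive regression by mixing. *Journal of the American Statistical Association* 96, 574–588.
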